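\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{xcolor,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\ARC}{\texttt{ARC-Top}-$K$}
\newcommand{\TopK}{\texttt{Top}-$K$}
\newcommand{\RandK}{\texttt{Rand}-$K$}
\newcommand{\AR}{\texttt{All-Reduce}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\shade}[1]{\begin{center}\setlength\fboxsep{3pt}\colorbox{gray!20}{\parbox{\dimexpr\linewidth-2\fboxsep\relax}{#1}}\end{center}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Sketch Cost of All-Reduce Compatible \texttt{Top}-$K$ Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
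\maketitle

\begin{abstract}
An \AR\ compatible sparsifier must make all nodes agree on which $K$ rows of an $m\times n$ gradient to send. \ARC\ does so with one Gaussian sketch of $mr$ scalars, but its guarantee is the contraction factor $K/m$, which \RandK\ also has. In this paper, we determine the cost of competing with \TopK\ itself. Suppose that the selected rows must carry, in expectation, a fraction $\rho$ of the energy of the $K$ heaviest rows, and allow $R$ adaptive rounds of arbitrary linear sketches. For fixed $R$ and $\rho$, as $m/K\to\infty$ with $n\gg\ln(m/K)$, the optimal sketch size is $(C(\rho)+o(1))\,m\ln^{(R)}(m/K)$, where $\ln^{(R)}$ is the iterated logarithm and $C(\rho)$ is an explicit integral. A sketch of size $\mathcal{O}(m)$ is possible exactly when there are at least $\log^*(m/K)-\mathcal{O}(1)$ rounds. In one round, \ARC\ needs more than three times the optimal size for every $\rho$. The optimum is attained by giving the rows random, unequal sketch ranks, and piecewise smooth nonlinear messages cannot improve on it.
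\end{abstract}

\section{Introduction}
In data-parallel training, node $i\in[N]$ holds a local gradient $\bm G^{(i)}\in\mathbb{R}^{m\times n}$, and every iteration needs the average
\[
\bm G=\frac1N\sum_{i=1}^N\bm G^{(i)}.
\]
Row sparsification saves communication by sending only $K$ of the $m$ rows. If all nodes choose the same rows, these can be summed by \AR. The best common choice is the global \TopK, meaning the $K$ rows of $\bm G$ with the largest norms. No node knows this set, so the nodes must communicate to find it.

Chen et al.~\cite{arc} proposed \ARC\ for this purpose. It computes $\bm G\bm V$ by \AR, where $\bm V\in\mathbb{R}^{n\times r}$ is a shared standard Gaussian matrix, and keeps the $K$ rows whose sketches are longest. The sketch has $mr$ scalars, and the ranks considered in~\cite{arc} are $r=1$ and $r=4$.

\begin{table*}[t]
\renewcommand{\arraystretch}{1.4}
\centering
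\caption{Sketch size needed to keep a fraction $\rho$ of the Top-$K$ energy. Every entry is both an upper and a lower bound. The first three are exact up to a factor $1+o(1)$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
\textbf{Selector} & \textbf{Primitive} & \textbf{Sketch Rounds} & \textbf{Sketch Size} & \textbf{Result}\\
\midrule
\ARC\ with its best rank & \AR & $1$ & $m\ln(m/K)/J(1/\rho)$ & Proposition~\ref{prop:arc}\\
Best piecewise smooth messages & \texttt{All-Gather} & $1$ & $C(\rho)\,m\ln(m/K)$ & Theorem~\ref{thm:nonlinear}\\
Best adaptive linear sketch & \AR & fixed $R$ & $C(\rho)\,m\Lambda_R$ & Theorem~\ref{thm:sharp}\\
Best adaptive linear sketch & \AR & any $R$ & $\Theta(m\Lambda_R/(1-\rho)^2)$ for $\rho\ge\rho_0$ & Theorem~\ref{thm:uniform}\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Limitations of Existing Guarantees}
Proposition~2 of~\cite{arc} gives \ARC\ the contraction factor $K/m$. No row sparsifier has a better factor, as a matrix with equal row norms shows, and \RandK\ attains it without a sketch. The factor therefore cannot express what the sketch buys. The claim that \ARC\ finds informative rows rests on the unbiasedness of its scores and on experiments. Neither says how close it comes to \TopK\ on a general input, or whether another sketch could come closer. This leaves the following question.
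\shade{\textit{\textbf{(Question)} How many scalars and how many rounds of \AR\ are needed to agree on $K$ rows that carry a given fraction of the global \TopK\ energy?}}

\subsection{Main Results}
Put $\Lambda_0=m/K$ and $\Lambda_{t+1}=\max\{1,\ln\Lambda_t\}$. For $\kappa\ge1$ and $\rho\in(0,1)$, define $J(\kappa)=\frac12(\kappa-1-\ln\kappa)$ and
\begin{align}
C(\rho)=(1-\rho)\int_0^\rho\frac{dv}{(1-v)^2J(1/v)}.\label{eq:C}
\end{align}
We answer the question for large $m/K$ and $n\gg\ln(m/K)$.
\begin{itemize}[leftmargin=1em]
\item \textbf{Exact cost for every fixed number of rounds.} Keeping a fraction $\rho$ with $R$ rounds takes $(C(\rho)+o(1))m\Lambda_R$ scalars. The lower bound covers all adaptive linear sketches, including those that mix rows, and all selection rules. In particular, $\mathcal{O}(m)$ scalars in a bounded number of rounds can guarantee only a vanishing fraction.
\item \textbf{Round complexity of a lightweight sketch.} A constant fraction can be kept with $\mathcal{O}(m)$ scalars if and only if $R\ge\log^*(m/K)-\mathcal{O}(1)$.
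\item \textbf{How far \ARC\ can be improved.} The least rank with which \ARC\ keeps a fraction $\rho$ is $(1+o(1))\ln(m/K)/J(1/\rho)$. Its cost exceeds the one-round optimum by a factor that is always above $3$, tends to $3$ as $\rho\to1$, and grows as $2/\rho$ when $\rho\to0$. Local row norms, local \TopK\ lists and other piecewise smooth messages do not lower this optimum.
\end{itemize}
Table~\ref{tab} collects the results. The main tool is a change-of-measure inequality for adaptive, noiseless measurements of a single Gaussian vector (Lemma~\ref{lem:change}).

\noindent\textbf{Notation.} The energy of row $j$ is $a_j=\|\bm G_{j,:}\|_2^2$. For $U\subseteq[m]$ with $|U|\ge K$, let $T_K(U)$ be the sum of the $K$ largest energies in $U$, and write $T_K=T_K([m])$. Ties are broken by index. We set $x_+=\max\{x,0\}$ and $J(1/0)=\infty$. Finally, $\log^*(m/K)$ is the least $t$ with $\Lambda_t=1$.

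\section{Related Works}
\noindent\textbf{Communication Compression.} Sparsification with error feedback is usually analyzed through the contraction factor~\cite{stich,ef21m}. Sketched SGD~\cite{ivkin} finds heavy coordinates with a Count Sketch, and GreedyLore~\cite{lore} estimates a global low-rank subspace. Like \ARC, both are analyzed through worst-case contraction. The optimization lower bounds of~\cite{huang} let an adversary choose the compressor, so they do not limit compressor design. Our criterion is an in-expectation form of head approximation~\cite{his}.

\noindent\textbf{Linear Sketches.} Andoni et al.~\cite{anpw} prove non-adaptive lower bounds for norm estimation, including a bound linear in the dimension for the maximum norm. We borrow their use of a planted Gaussian instance and of the squared column norms of an orthonormal sketch. Adaptive rounds have been studied for sparse recovery~\cite{ipw,pw,kp} and matrix recovery~\cite{kw}. In sparse recovery the dependence on $R$ takes the form $K\log^{1/R}(m/K)$~\cite{kp}. The error there is relative to the tail, so on our instances the zero output would already be acceptable. Theorem~\ref{thm:nonlinear} is similar in spirit to the reduction from turnstile streaming to linear sketches~\cite{lnw}, with a different model and proof.

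\noindent\textbf{Selection in Rounds.} The closest results concern bandits. Agarwal et al.~\cite{aaak} found the iterated logarithm and the $\log^*$ threshold for identifying the most biased coins; see also~\cite{jin}. Proposition~\ref{prop:elim} adapts their elimination scheme, whose principle goes back to~\cite{emm}. Hassidim et al.~\cite{hks} obtain a sharp constant for PAC best-arm identification among elimination algorithms. In these models a query draws a fresh sample from one arm. Here a query may mix all rows, and all answers are exact functions of the same matrix, so the bandit lower bounds do not apply. To our knowledge, the lower bound for such queries and the constant $C(\rho)$ are new. Two general devices that we use are known: truncated moments of likelihood ratios~\cite{ser}, and random precisions for individual items~\cite{ako}.

\section{Selection with Uniform Sketches}
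\noindent\textbf{Competitive Selectors.} One \AR\ can evaluate any list of linear functionals at $\bm G$. This suggests the following model.
\begin{definition}[Selector]\label{def}
An $R$-round selector of size $s$ has a shared random seed. In each round it chooses linear functionals on $\mathbb{R}^{m\times n}$, measurably from the seed and the earlier answers, and learns their values at $\bm G$. It uses at most $s$ functionals in total and outputs a set $\cI$ of $K$ rows. It is $\rho$-competitive if
\[
\E[T_K(\cI)]\ge\rho\,T_K\quad\text{for all }\bm G\in\mathbb{R}^{m\times n}.
\]
We write $s_R(\rho)$ for the least size of such a selector.
\end{definition}
The final \AR, which carries the $Kn$ selected entries, is not counted. A $\rho$-competitive selector has expected squared compression error at most $\|\bm G\|_F^2-\rho T_K$. Thus on every input it attains $\rho$ times the contraction factor of the global \TopK.

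\noindent\textbf{Gaussian Scores.} For a standard Gaussian $\bm V\in\mathbb{R}^{n\times r}$, the score $\|\bm G_{j,:}\bm V\|_2^2/r$ has the form $a_jY_j$ with $Y_j\sim\chi_r^2/r$. Such a variable $Y$ has mean $1$ and variance $2/r$. For $\kappa>1$ and $\theta=\frac r2(1-1/\kappa)$, we have $\E e^{\theta(Y-\kappa)}=e^{-rJ(\kappa)}$. Markov's inequality and $x_+\le e^{\theta x}/(e\theta)$ give
\begin{align}
\Pp(Y\ge\kappa)\le e^{-rJ(\kappa)},\quad
\E(Y-\kappa)_+\le\frac{\kappa e^{-rJ(\kappa)}}{r(\kappa-1)}.\label{eq:tail}
\end{align}
For $0<\eta\le1$ we have $J(1+\eta)\ge\eta^2/8$. Hence, for $z\ge1$,
\begin{align}
r\ge8\eta^{-2}\ln(ez)\ \Longrightarrow\ \E(Y-1-\eta)_+\le\eta/z.\label{eq:excess}
\end{align}

\begin{lemma}\label{lem:step}
Sketch a set $U$ of $u\ge K$ rows with rank $r$, and let $U'$ be the $k$ rows with the largest scores.

(a) If $k=K$, then for every $\kappa>1$,
\[
\E T_K(U')\ge\frac1\kappa\Big(1-\frac uK\E(Y-\kappa)_+\Big)T_K(U).
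\]

(b) Let $k=K$ or $2K\le k\le u$. If $0<\eta\le1$ and $r\ge8\eta^{-2}\ln(2eu/k)$, then $\E T_K(U')\ge(1-3\eta)T_K(U)$.
\end{lemma}
\begin{proof}
Let $S$ be the $K$ heaviest rows of $U$. If $k=K$, then
\[
\sum_{j\in S}a_jY_j\le\sum_{j\in U'}a_jY_j\le\kappa T_K(U')+\sum_{j\in U}a_j(Y_j-\kappa)_+.
\]
Taking expectations and using $\sum_{j\in U}a_j\le(u/K)T_K(U)$ proves (a). With $\kappa=1+\eta$ and \eqref{eq:excess}, it also proves (b) for $k=K$.

For $k\ge2K$, put $Z=\eta+\frac2k\sum_{j\in U}(Y_j-1-\eta)_+$. Then $\E Z\le2\eta$ by \eqref{eq:excess}. At most $k/2$ rows have $Y_j>1+Z$, so at least $K$ kept rows have $Y_j\le1+Z$. Each dropped row $j\in S$ can therefore be matched to a distinct kept row outside $S$ whose energy is at least $a_jY_j/(1+Z)$. Thus
\[
T_K(U')\ge\sum_{j\in S}a_j\frac{\min\{1,Y_j\}}{1+Z}\ge\sum_{j\in S}a_j(1-|Y_j-1|-Z).
\]
Since $\E|Y_j-1|\le\sqrt{2/r}\le\eta$, part (b) follows.
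\end{proof}

\noindent\textbf{Repeated Elimination.} Running \ARC\ on a shrinking candidate set replaces the logarithm by its iterates.
\shade{\begin{proposition}\label{prop:elim}
For all $R\ge1$ and $\varepsilon\in(0,1)$, we have $s_R(1-\varepsilon)=\mathcal{O}(m\Lambda_R/\varepsilon^2)$, with an absolute constant.
\end{proposition}}
\begin{proof}
Let $w_1=\Lambda_R$ and $w_{t+1}=e^{w_t}$, so that $w_{R+1}\ge m/K$. In round $t$, apply Lemma~\ref{lem:step}(b) to the $u_t$ remaining rows, with a fresh sketch and $\eta=\varepsilon2^{-t}/3$. If $m/w_{t+1}^2\ge2K$, keep $k_t=\lceil m/w_{t+1}^2\rceil$ rows. Otherwise keep $k_t=K$ rows and stop. The procedure stops by round $R$ and loses at most a fraction $\sum_t\varepsilon2^{-t}\le\varepsilon$ in expectation.

In both cases $k_t\ge m/(2w_{t+1}^2)$, so rank $\mathcal{O}(4^tw_t/\varepsilon^2)$ suffices. Also $u_1=m$, and $u_t\le2m/w_t^2$ for $t\ge2$. The total size is $\mathcal{O}(m\varepsilon^{-2}(w_1+\sum_{t\ge2}4^t/w_t))$, and the series is bounded by an absolute constant.
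\end{proof}

\section{Selection with a Graded Sketch}
\noindent\textbf{Selector Design.} \ARC\ measures every row with the same precision. This is wasteful, because missing a heavy row costs little when its substitute is almost as heavy. Small gaps need to be detected only occasionally, and large gaps can be detected at low rank.

We therefore give each row a random discount $v\in[0,\rho]$ with
\begin{align}
\Pp(v>x)=\frac{\rho-x}{1-x},\qquad0\le x\le\rho.\label{eq:v}
\end{align}
This law is of the equal-revenue type familiar from auction theory. It has an atom at $0$ and density $(1-\rho)/(1-x)^2$ on $(0,\rho)$, so
\begin{align}
\E[1/J(1/v)]=C(\rho).\label{eq:mean}
\end{align}
Each row receives just enough rank for its discounted score to be a lower confidence bound on its energy. Algorithm~\ref{alg} shortlists rows by these bounds and then selects within the shortlist.

\begin{algorithm}[t]
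\caption{Graded selector with parameters $R,\rho,\delta$}\label{alg}
$\Lambda\gets\Lambda_R$ and $W\gets K+\lceil me^{-\Lambda}/\delta\rceil$.\\
From the seed, draw $v_1,\dots,v_m$ independently by \eqref{eq:v}.\\
$r_j\gets\lceil\Lambda/J(1/v_j)+\sqrt\Lambda\,\rceil$ for $j\in[m]$.\\
If $\sum_jr_j>(C(\rho)+\delta)m\Lambda$, abort and return $[K]$.\\
Draw independent standard Gaussian $\bm V_j\in\mathbb{R}^{n\times r_j}$.\\
Compute all $\bm G_{j,:}\bm V_j$. \hfill(\AR)\\
$c_j\gets v_j\|\bm G_{j,:}\bm V_j\|_2^2/r_j$.\\
$U\gets$ the $W+K$ rows with the largest $c_j$.\\
\textbf{If $R\ge2$:} select from $U$ by Proposition~\ref{prop:elim}, with $R-1$ rounds and $\varepsilon=\delta$.\\
\textbf{If $R=1$:} include in the same \AR\ an independent sketch $\bm G\bm V$ of rank $\lceil72\delta^{-2}\ln(8e/\delta)\rceil$. Return the $K$ rows of $U$ that score highest in it.
\end{algorithm}

\shade{\begin{proposition}\label{prop:graded}
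Fix $R\ge1$ and $\rho,\delta\in(0,1)$, and let $m/K\to\infty$. Algorithm~\ref{alg} has size at most $(C(\rho)+\delta+o(1))m\Lambda_R$ and is eventually $(1-\delta)^5\rho$-competitive.
\end{proposition}}
\begin{proof}
Eventually $e^\Lambda=\Lambda_{R-1}\le m/K$, so
\begin{align}
|U|=W+K\le4m/(\delta\Lambda_{R-1})=o(m).\label{eq:short}
\end{align}
We first ignore the abort step and show that $\E T_K(U)\ge(1-\delta)^3\rho T_K$.

Let $S$ be the $K$ heaviest rows, and let $\tau$ be the $W$-th largest value of $c_j$ outside $S$. The set $U$ contains the first $W$ rows outside $S$ and every $j\in S$ with $c_j>\tau$. By \eqref{eq:tail}, $\Pp(c_j>a_j)\le e^{-\Lambda}$. Let $H$ be the event that at most $W-K$ rows outside $S$ have $c_j>a_j$. Markov's inequality gives $\Pp(H)\ge1-\delta$.

On $H$, the set $U\setminus S$ contains $K$ rows of energy at least $\tau$. Consequently $a_j\ge\tau$ for all $j\in S$, and
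\[
T_K(U)\ge\sum_{j\in S}X_j,\qquad X_j=\begin{cases}a_j,&c_j>\tau,\\ \tau,&c_j\le\tau.\end{cases}
\]
Condition on the randomness of the rows outside $S$, and suppose that $H$ holds. This fixes $\tau$ and does not affect the rows in $S$. Fix $j\in S$, write $c_j=v_ja_jY_j$, and put $a=(1-\delta)a_j$. Let $X'=a$ if $v_ja>\tau$, and $X'=\tau$ otherwise. If $\tau\ge\rho a$, then $X'=\tau\ge\rho a$. If $\tau<\rho a$, then \eqref{eq:v} gives
\[
\E X'=\tau+(a-\tau)\frac{\rho a-\tau}{a-\tau}=\rho a.
\]
Moreover, $X_j\ge X'$ whenever $Y_j\ge1-\delta$. Given $v_j$, this event has probability at least $1-2/(\delta^2\sqrt\Lambda)$, which eventually exceeds $1-\delta$. Hence $\E X_j\ge(1-\delta)^2\rho a_j$. Summing over $S$ and using $\Pp(H)\ge1-\delta$ proves the claim.

The selection within $U$ loses at most another factor $1-\delta$. For $R\ge2$ this follows from Proposition~\ref{prop:elim}, and the cost is $\mathcal{O}(|U|\Lambda_{R-1}/\delta^2)=\mathcal{O}(m)$ by \eqref{eq:short}. For $R=1$ it follows from Lemma~\ref{lem:step}(b) with $\eta=\delta/3$, since $|U|/K\le4/\delta$ and $\bm V$ is independent of $U$. The cost is again $\mathcal{O}(m)=o(m\Lambda)$.

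Finally, the $r_j$ are independent, are bounded by $\mathcal{O}(\Lambda)$, and have mean $(C(\rho)+o(1))\Lambda$ by \eqref{eq:mean}. By Chebyshev's inequality the abort probability is $\mathcal{O}(1/m)$. The resulting loss of $\mathcal{O}(T_K/m)$ is absorbed by the fifth factor $1-\delta$.
\end{proof}

\section{Lower Bounds for All Selectors}
We now show that no selector improves on Algorithm~\ref{alg} to first order.
\begin{assumption}[Aggressive compression]\label{asp}
$m/K\to\infty$ and $n/\ln(m/K)\to\infty$. The value of $K$ may be bounded or growing.
\end{assumption}
Some condition on $n$ is unavoidable, since $mn$ scalars reveal the whole matrix. We assume $m\ge2K$ throughout this section.

\noindent\textbf{Hard Instances.} Write $\bm g=\mathsf{vec}(\bm G)$, and let $\bm D_j$ be the coordinate projection onto row $j$. Fix $\kappa>1$ and put $\beta=\kappa-1$. Draw a uniform $K$-subset $S\subseteq[m]$ and a uniform element $j_*\in S$. For $\lambda\ge0$, let $\Pp_\lambda$ be the law of the experiment in which
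\[
\bm g\sim\mathcal{N}(\bm0,\bm\Sigma+\lambda\bm D_{j_*}),\qquad
\bm\Sigma=\bm I+\beta\sum_{j\in S\setminus\{j_*\}}\bm D_j.
\]
Under $\Pp_\beta$, the entries have variance $\kappa$ in the rows of $S$ and variance $1$ elsewhere. Define the hit rate
\[
\pi=\Pp_\beta(j_*\in\cI)=\E_\beta|\cI\cap S|/K.
\]

\noindent\textbf{Row Loads.} Applying Gram--Schmidt to the functionals in order, and discarding dependent ones, does not change the information they give. We may thus write the answers of rounds $1,\dots,t$ as $\bm y_t=\bm A_t\bm g$. Here $\bm A_t$ has at most $s$ orthonormal rows and is determined by the seed and $\bm y_{t-1}$. Define the load
\[
\ell_t=\tr(\bm A_t\bm D_{j_*}\bm A_t^\top).
\]
It is nondecreasing in $t$, and the corresponding traces for all $m$ rows sum to at most $s$. Under $\Pp_0$ and given $S\setminus\{j_*\}$, the index $j_*$ is uniform on at least $m/2$ rows and is independent of the run. Hence
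\begin{align}
\E_0\ell_t\le2s/m,\qquad\Pp_0(j_*\in\cI)\le2K/m.\label{eq:null}
\end{align}
The first load depends only on the seed and $j_*$. Its law is therefore the same for all $\kappa$ and $\lambda$, and $\E\ell_1\le s/m$.

The analysis rests on three lemmas. The first shows that a competitive rule must find planted rows.
\begin{lemma}\label{lem:hit}
Let $0<\eta\le1$ and $n\ge8\eta^{-2}\ln(em/K)$. Any selection rule, linear or not, with $\E_\beta T_K(\cI)\ge\rho\E_\beta T_K$ satisfies
\[
\pi\ge\frac{\rho-2\eta-1/\kappa}{1-1/\kappa}.
\]
\end{lemma}
\begin{proof}
Under $\Pp_\beta$ we have $a_j=n(1+\beta\mathbf1_{j\in S})Y_j$ with $Y_j\sim\chi_n^2/n$. Thus $\E_\beta T_K\ge\kappa Kn$, and
\[
a_j/n\le1+\beta\mathbf1_{j\in S}+\kappa\eta+\kappa(Y_j-1-\eta)_+.
\]
Sum over $j\in\cI$, extend the sum of the last term to all rows, and apply \eqref{eq:excess} with $z=m/K$. This gives $\rho\kappa\le1+\beta\pi+2\kappa\eta$.
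\end{proof}

The second lemma shows that the load limits the evidence about row $j_*$, however the measurements mix rows and exploit earlier answers.
\begin{lemma}[Change of measure]\label{lem:change}
Let $E$ be an event determined by the seed, $S$, $j_*$ and $\bm y_t$, on which $\ell_t\le x$. Then
\begin{align}
\Pp_\beta(E)^{2\kappa}\le e^{\beta^2x}\,\Pp_0(E).\label{eq:change}
\end{align}
If $t=1$, then also, for every $u>0$,
\begin{align}
\Pp_\beta(E)\le e^{J(\kappa)x+u}\,\Pp_0(E)+\frac{\beta^2x}{2u^2}.\label{eq:first}
\end{align}
Both bounds remain valid if the choice of functionals may depend on $(S,j_*)$.
\end{lemma}
\begin{proof}
Condition on the seed, $S$ and $j_*$. By induction on the round, the law of $\bm g$ given the answers so far is its Gaussian law conditioned on the observed linear equations, with their coefficients treated as fixed. Multiply the conditional densities of the successive answers. The product is the density of $\mathcal{N}(\bm0,\bm A(\bm\Sigma+\lambda\bm D_{j_*})\bm A^\top)$ at $\bm y_t$, where $\bm A=\bm A_t$ is the matrix chosen along that transcript.

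Put $\bm\Gamma=\bm A\bm\Sigma\bm A^\top$. Let $\mu_l$ be the eigenvalues of $\bm\Gamma^{-1/2}\bm A\bm D_{j_*}\bm A^\top\bm\Gamma^{-1/2}$, and let $z_l$ be the coordinates of $\bm\Gamma^{-1/2}\bm y_t$ in an orthonormal eigenbasis. Since $\bm A\bm D_{j_*}\bm A^\top\preceq\bm I\preceq\bm\Gamma$, we have $0\le\mu_l\le1$ and $\sum_l\mu_l\le\ell_t$. The likelihood ratio of $\Pp_\lambda$ to $\Pp_0$ is
\[
L_\lambda=\prod_l(1+\lambda\mu_l)^{-1/2}\exp\Big(\frac{\lambda\mu_lz_l^2}{2(1+\lambda\mu_l)}\Big).
\]
Because of adaptivity, the $z_l$ need not be Gaussian or independent of the $\mu_l$. We avoid their joint law by comparing a power of $L_\beta$ pointwise with $L_{2\beta}$, which has mean one under $\Pp_0$.

Let $q=1+1/(1+2\beta)=2\kappa/(2\kappa-1)$. For $\mu\in[0,1]$ we have $q\le1+1/(1+2\beta\mu)$, and hence
\[
\frac{q\beta\mu}{1+\beta\mu}\le\frac{2\beta\mu}{1+2\beta\mu}.
\]
Bernoulli's inequality gives
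\[
\frac{1+2\beta\mu}{(1+\beta\mu)^q}\le\frac{1+2\beta\mu}{1+q\beta\mu}\le e^{(2-q)\beta\mu}=e^{2\beta^2\mu/(2\kappa-1)}.
\]
Multiplying over $l$, we obtain on every transcript
\[
L_\beta^q\le L_{2\beta}\,e^{\beta^2\ell_t/(2\kappa-1)}.
\]
Remove the conditioning. The exponent conjugate to $q$ is $2\kappa$, so H\"older's inequality yields
\begin{align*}
\Pp_\beta(E)&\le\big(\E_0[L_\beta^q\mathbf1_E]\big)^{1/q}\,\Pp_0(E)^{1/(2\kappa)}\\
&\le e^{\beta^2x/(2\kappa)}\,\Pp_0(E)^{1/(2\kappa)}.
\end{align*}
This is \eqref{eq:change}.

For $t=1$, the conditioning fixes $\bm A$. Under $\Pp_\beta$ the $z_l$ are then independent $\mathcal{N}(0,1+\beta\mu_l)$ variables. By convexity of $J$, the mean of $\ln L_\beta$ is $\sum_lJ(1+\beta\mu_l)\le J(\kappa)\ell_1$. Its variance is $\frac12\beta^2\sum_l\mu_l^2\le\frac12\beta^2\ell_1$. Split $E$ according to whether $\ln L_\beta\le J(\kappa)x+u$. Chebyshev's inequality then gives \eqref{eq:first}.
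\end{proof}

To follow a run through its rounds, take thresholds $x_1,\dots,x_R>0$ and define
\begin{align*}
E_t&=\{\ell_t\le x_t,\ \ell_{t+1}>x_{t+1}\}\quad(t<R),\\
E_R&=\{\ell_R\le x_R,\ j_*\in\cI\}.
\end{align*}
The load $\ell_{t+1}$ is determined before the answers of round $t+1$ arrive. Thus Lemma~\ref{lem:change} applies to $E_t$ at round $t$ with $x=x_t$. Also,
\begin{align}
\pi\le\Pp(\ell_1>x_1)+\sum_{t=1}^R\Pp_\beta(E_t).\label{eq:union}
\end{align}
The third lemma shows that later rounds cannot recover a row whose first load was too small.
\begin{lemma}\label{lem:tower}
Fix $R\ge1$, $\kappa>1$ and $\delta\in(0,1)$. As $m/K\to\infty$, every $R$-round selector of size $\mathcal{O}(m\Lambda_R)$ satisfies
\[
\pi\le\Pp\big(\ell_1>(1-\delta)\Lambda_R/J(\kappa)\big)+o(1).
\]
\end{lemma}
\begin{proof}
Take $x_1=(1-\delta)\Lambda_R/J(\kappa)$, and $x_t=\Lambda_{R-t+1}/(2\beta^2)$ for $2\le t\le R$. By \eqref{eq:null}, $\Pp_0(E_t)=\mathcal{O}(\Lambda_R/\Lambda_{R-t})$ for every $t\le R$. For $t\ge2$, inequality \eqref{eq:change} gives
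\[
\Pp_\beta(E_t)^{2\kappa}=\mathcal{O}\big(\Lambda_R\Lambda_{R-t}^{-1/2}\big).
\]
For $t=1$, inequality \eqref{eq:first} with $u=\delta\Lambda_R/2$ gives
\[
\Pp_\beta(E_1)=\mathcal{O}\big(\Lambda_R\Lambda_{R-1}^{-\delta/2}+1/\Lambda_R\big).
\]
Eventually $\Lambda_R\le\ln\Lambda_{R-t}$, so all these terms vanish. Now apply \eqref{eq:union}.
\end{proof}

\shade{\begin{theorem}[Exact sketch cost]\label{thm:sharp}
Fix $R\ge1$ and $\rho\in(0,1)$. Under Assumption~\ref{asp},
\[
s_R(\rho)=\big(C(\rho)+o(1)\big)\,m\Lambda_R.
\]
\end{theorem}}
\begin{proof}
For the upper bound, apply Proposition~\ref{prop:graded} with $\rho/(1-\delta)^5$ in place of $\rho$. Let $\delta\to0$ and use the continuity of $C$.

For the lower bound, take a $\rho$-competitive selector of size $s=\mathcal{O}(m\Lambda_R)$, and let $v$ have law \eqref{eq:v}. Assumption~\ref{asp} permits $\eta\to0$ in Lemma~\ref{lem:hit}, so $\pi\ge\Pp(v>1/\kappa)-o(1)$. By Lemma~\ref{lem:tower}, for every fixed $\kappa>1$ and $\delta\in(0,1)$,
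\begin{align}
\liminf\ \Pp\Big(\frac{\ell_1}{(1-\delta)\Lambda_R}>\frac1{J(\kappa)}\Big)\ge\Pp\Big(v>\frac1\kappa\Big).\label{eq:dominate}
\end{align}
The law of $\ell_1$ does not depend on $\kappa$, so one first-round sketch must meet all these constraints. Put $z=1/J(\kappa)$, which ranges over $(0,\infty)$. The right side of \eqref{eq:dominate} equals $\Pp(1/J(1/v)>z)$. Integrate over $z$. Fatou's lemma and \eqref{eq:mean} give
\[
\liminf\frac{\E\ell_1}{(1-\delta)\Lambda_R}\ge\E\frac1{J(1/v)}=C(\rho).
\]
Since $\E\ell_1\le s/m$ and $\delta$ is arbitrary, the theorem follows.
\end{proof}

The next result allows $R$ to grow and $\rho$ to approach one.
\shade{\begin{theorem}[Any number of rounds]\label{thm:uniform}
For each $\rho_0\in(0,1)$ there is a constant $c$ with the following property. If $\rho_0\le\rho<1$, $m\ge cK$ and $n\ge c\Lambda_1/(1-\rho)^2$, then for every $R\ge1$,
\[
\frac{m\Lambda_R}{c\,(1-\rho)^2}\le s_R(\rho)\le\frac{c\,m\Lambda_R}{(1-\rho)^2}.
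\]
\end{theorem}}
\begin{proof}
The upper bound is Proposition~\ref{prop:elim}. Below, all constants depend only on $\rho_0$. Take $\kappa=\rho^{-2}$ and $\eta=\rho(1-\rho)/4$. For large $c$, Lemma~\ref{lem:hit} applies and gives $\pi\ge p:=\rho_0/4$. Put $\nu=2/\rho_0^2\ge2\kappa$ and $b=2\beta^2s/m$. Then $\E_0[\beta^2\ell_t]\le b$, and \eqref{eq:change} holds with exponent $\nu$. Since $\beta\le2(1-\rho)/\rho_0^2$, it suffices to prove $\Lambda_R=\mathcal{O}(b)$.

We first show that $b=\Omega(1)$. Halt the selector just before any round that would make $\beta^2\ell_t>1$. This rule depends on $j_*$, which Lemma~\ref{lem:change} allows. Let $E$ be the event that the run is halted or ends with $j_*\in\cI$. Then $\Pp_\beta(E)\ge p$, while $\Pp_0(E)\le b+2K/m$ by \eqref{eq:null}. Hence $p^\nu\le e(b+2K/m)$, and $b=\Omega(1)$ for large $c$.

Now return to the original selector. For a large constant $w_0$, set
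\[
w_1=\max\{2b/p,w_0\},\quad w_{t+1}=e^{3w_t},\quad x_t=w_t/\beta^2.
\]
Markov's inequality gives $\Pp(\ell_1>x_1)\le p/4$. For $t<R$, since $b\le e^{w_t}$,
\[
\Pp_\beta(E_t)\le(e^{w_t}b/w_{t+1})^{1/\nu}\le e^{-w_t/\nu}.
\]
These terms sum to at most $p/4$ when $w_0$ is large. By \eqref{eq:union}, $\Pp_\beta(E_R)\ge p/2$, and therefore $(p/2)^\nu\le2e^{w_R}K/m$. For large $w_0$ this implies $\Lambda_1\le4w_R$. Because $\ln(4w_{t+1})\le4w_t$, taking logarithms $R-1$ times gives $\Lambda_R\le4w_1=\mathcal{O}(b)$.
\end{proof}

\noindent\textbf{Rounds for a Lightweight Sketch.} We have $\Lambda_R=\mathcal{O}(1)$ exactly when $R\ge\log^*(m/K)-\mathcal{O}(1)$. For fixed $\rho$, this number of rounds is thus necessary and sufficient for a sketch of size $\mathcal{O}(m)$. Further rounds save at most a constant factor. Whenever $Kn=o(m\Lambda_R)$, agreeing on the rows costs more than sending them.

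\section{Further Study}
\noindent\textbf{The Gap Left by \ARC.} Inequality \eqref{eq:dominate} constrains the whole distribution of the first load. It therefore also gives the price of treating all rows alike.
\shade{\begin{proposition}\label{prop:arc}
Fix $\rho\in(0,1)$. Under Assumption~\ref{asp}, the least rank for which \ARC\ is $\rho$-competitive is $r^*=(1+o(1))\Lambda_1/J(1/\rho)$. Moreover,
\[
\lim\frac{mr^*}{s_1(\rho)}=\frac1{J(1/\rho)C(\rho)}\ge\frac3{1-(1-\rho)^3}.
\]
This limit tends to $3$ as $\rho\to1$ and is asymptotic to $2/\rho$ as $\rho\to0$.
\end{proposition}}
\begin{proof}
Fix $1<\kappa<1/\rho$ and take $r=\lceil\Lambda_1/J(\kappa)\rceil$. By Lemma~\ref{lem:step}(a) and \eqref{eq:tail}, \ARC\ keeps a fraction at least $(1-\mathcal{O}(1/r))/\kappa$, which eventually exceeds $\rho$. Letting $\kappa\uparrow1/\rho$ proves the upper bound on $r^*$.

At rank $r^*\le n$, the load is $\ell_1=r^*$ almost surely. For $\kappa>1/\rho$ the right side of \eqref{eq:dominate} is positive, so eventually $r^*>(1-\delta)\Lambda_1/J(\kappa)$. Letting $\kappa\downarrow1/\rho$ and $\delta\to0$ proves the lower bound.

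The function
\[
\psi(v)=\frac{J(1/v)}{(1-v)^2}=\frac12\sum_{k\ge2}\Big(1-\frac1k\Big)(1-v)^{k-2}
\]
is decreasing on $(0,1)$. Hence
\[
C(\rho)\le\frac{1-\rho}{\psi(\rho)}\int_0^\rho\frac{dv}{(1-v)^4}=\frac{1-(1-\rho)^3}{3J(1/\rho)}.
\]
As $v\to1$ we have $J(1/v)\sim(1-v)^2/4$, so \eqref{eq:C} gives $C(\rho)\sim\frac43(1-\rho)^{-2}$ as $\rho\to1$. As $v\to0$ we have $J(1/v)\sim1/(2v)$, so $C(\rho)\sim\rho^2$ as $\rho\to0$. Both limits follow.
\end{proof}

\noindent\textbf{Nonlinear Messages.} One might hope to avoid the logarithm by sending nonlinear statistics, such as the $m$ local row norms. Proposition~1 of~\cite{arc} defeats local \TopK\ with two gradients that nearly cancel. A random version of that example defeats a much larger class.

Call a map \emph{regular} if, on an open set of full Lebesgue measure, it is continuously differentiable with locally constant rank. Every semialgebraic map is regular. This includes linear sketches, row norms, local \TopK\ values and indices, and threshold quantizers. In a \emph{gather selector} of size $s$, node $i$ broadcasts $\phi_i(\bm G^{(i)})\in\mathbb{R}^s$. Each $\phi_i$ is regular for every seed and is jointly measurable in the seed and the input. The set $\cI$ is any measurable function of the messages and the seed. The selector is $\rho$-competitive if the inequality in Definition~\ref{def} holds for all local gradients.
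\shade{\begin{theorem}\label{thm:nonlinear}
Fix $\rho\in(0,1)$ and let $N\ge2$. Under Assumption~\ref{asp}, the least size of a $\rho$-competitive gather selector is $(C(\rho)+o(1))\,m\ln(m/K)$.
\end{theorem}}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:sharp}. For the lower bound we may thus assume $s=\mathcal{O}(m\Lambda_1)$. Fix $\kappa>1$, draw $\bm g$ under $\Pp_\beta$, and let $\bm w$ be an independent standard Gaussian vector. For $h>0$, give $\bm w+h\bm g$ to node $1$, give $-\bm w$ to node $2$, and give zero to the others. The average is $h\bm g/N$. By scaling, the hit rate satisfies Lemma~\ref{lem:hit} for every $h$.

Keep $m,n,K$ fixed and let $h\to0$. Condition on the seed and $\bm w$, so that only the first message is random. Almost surely $\phi_1$ is $C^1$ with some constant rank $k\le s$ near $\bm w$. Choose $k$ components of $\phi_1-\phi_1(\bm w)$ with independent gradients. Complete them to a local $C^1$ diffeomorphism $\Phi$ with $\Phi(\bm w)=\bm0$. By the constant rank theorem, $\phi_1$ depends only on the first $k$ coordinates of $\Phi$ in a neighborhood $O$ of $\bm w$.

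Let $\bm B=D\Phi(\bm w)$, and let $f$ be the density of $\bm g$ given $S$. On the event $\bm w+h\bm g\in O$, the vector $\bm z=\Phi(\bm w+h\bm g)/h$ has sub-probability density
\[
f\Big(\frac{\Phi^{-1}(h\bm z)-\bm w}h\Big)\,|\det D\Phi^{-1}(h\bm z)|\,\mathbf1_{h\bm z\in\Phi(O)}.
\]
This converges pointwise to the density of $\bm B\bm g$, and hence in $L^1$ by Scheff\'e's lemma. The message is a function of the first $k$ coordinates of $\bm z$. The first $k$ coordinates of $\bm B\bm g$ are entries of $D\phi_1(\bm w)\bm g$. Therefore the limit superior of the conditional hit rate is at most the best hit rate obtainable from $D\phi_1(\bm w)\bm g$.

Average over the seed and $\bm w$ by the reverse Fatou lemma. The linear sketch $D\phi_1(\bm w)$, followed by selection of the $K$ rows most likely to lie in $S$, then has a hit rate that obeys the bound of Lemma~\ref{lem:hit}. With $\bm w$ added to the seed, it is a one-round selector of size $s$, so Lemma~\ref{lem:tower} applies. Its selection rule depends on $\kappa$, but its sketch does not. Its load thus satisfies \eqref{eq:dominate} for all $\kappa$. Integrating as in Theorem~\ref{thm:sharp} completes the proof.
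\end{proof}

\section{Conclusion}
We determined the cost of aligning sparsity patterns while keeping a given fraction of the global \TopK\ energy. With logarithmic rank, \ARC\ has the optimal one-round order in $m$ and $K$. Random unequal ranks reduce its sketch by more than a factor of three and attain the optimal constant. Each further round applies one more logarithm, until the size reaches $\Theta(m)$.

These are worst-case results for large $m/K$, and they do not conflict with the experiments of~\cite{arc}, where $K/m=0.2$. They concern a single row selection. They do not bound the iteration complexity of training or the error of compressors with other output formats. The exact cost for short rows, $n=\mathcal{O}(\ln(m/K))$, is not settled here.

\end{document}
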